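# A Constant Factor Approximation for Lower-Bounded Clustering under Ordered and Orlicz Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In lower-bounded clustering, at most $k$ facilities are opened, and each opened facility $i$ must serve at least $B_i$ clients. Constant factor approximations are known when the objective is the sum or the maximum of the connection distances. We give a deterministic polynomial-time constant factor approximation for every ordered norm, and every efficiently computable Orlicz norm, of these distances. It works in any metric, allows non-uniform lower bounds and opening costs, and violates no constraint. The ratio is large but independent of the norm. For an arbitrary monotone symmetric norm we obtain the ratio $O(\log n)$, where $n$ is the number of clients.

**Keywords:** Approximation algorithm · Lower bounds · Ordered k-median

## 1 Introduction

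A clustering is judged by the distances from the clients to their facilities. The $k$-median objective adds these distances, and the $k$-center objective takes the largest. Between the two lie the $\ell_p$ norms, the sum of the $h$ largest distances, and the ordered $k$-median objective. Without constraints on the cluster sizes, all of these admit constant factor approximations [8,9,10].

Lower bounds on the cluster sizes arise in network design [14,16] and in anonymization [1]. For the sum of distances, Svitkina [21] gave a constant factor approximation for facility location with a uniform lower bound. Ahmadian and Swamy [2] improved the ratio, and Li [17] handled non-uniform bounds. Guo, Huang and Zhang [15] obtained a $(516+\epsilon)$-approximation for $k$-median with a uniform lower bound, and Arutyunova and Schmidt [5] derived a constant ratio for non-uniform bounds. For the largest distance, a 3-approximation is known [3].

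The algorithms for the sum reduce the problem to capacitated facility location. As observed in [5], they apply the triangle inequality an unbounded number of times, so their analysis fails even for squared distances. We show that lower bounds can nevertheless be enforced at a constant loss for all the objectives above.

**Definition 1 (lower-bounded $k$-clustering).** *The input consists of a set $C$ of $n$ clients and a set $F$ of facilities in a metric $d$, an integer $k\ge1$, and an opening cost $f_i\ge 0$ and an integer lower bound $B_i$ for each $i\in F$. A solution is a set $S\subseteq F$ with $|S|\le k$ and a map $\sigma:C\to S$ with $|\sigma^{-1}(i)|\ge B_i$ for all $i\in S$. Its cost under a norm is $f(S)+\|d_\sigma\|$, where $d_\sigma=(d(j,\sigma(j)))_{j\in C}$.*

Let $x^\downarrow$ be the nonnegative vector $x$ sorted in nonincreasing order.

- An *ordered norm* is $\sum_h w_hx^\downarrow_h$, where $1=w_1\ge\dots\ge w_n\ge0$. An example is $\mathrm{Top}_h(x)=x^\downarrow_1+\dots+x^\downarrow_h$.
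- An *Orlicz norm* is $\inf\{t>0:\sum_j\Phi(x_j/t)\le1\}$, where $\Phi$ is finite, convex and nondecreasing, $\Phi(0)=0$ and $\Phi(1)=1$. An example is $\ell_p$.

All norms are normalized so that a unit coordinate vector has norm 1. We assume that the instance is feasible and its data are rational.

### 1.1 Our Results

**Theorem 1.** *Lower-bounded $k$-clustering has a deterministic polynomial-time $O(1)$-approximation under every ordered norm, and under every Orlicz norm whose function $\Phi$ can be evaluated in polynomial time. The constant is absolute. Under any monotone symmetric norm given by a value oracle, it has an $O(\log n)$-approximation.*

We know of no earlier polynomial-time constant factor approximation for $\mathrm{Top}_h$ with general $h$, even with a uniform lower bound and no opening costs. Our constant is very large, and we do not optimize it. We leave open whether every monotone symmetric norm admits a constant ratio.

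Theorem 1 follows from a statement that needs neither convexity nor any bound on the growth of the cost.

**Theorem 2.** *There is an absolute constant $\Gamma\ge1$ with the following property. Let $\varphi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be nondecreasing and computable in polynomial time, with $\varphi(0)=0$. If some solution $(S^*,\sigma^*)$ satisfies*
$$f(S^*)+\sum_{j}\varphi(d(j,\sigma^*(j)))\le1,$$
*then we can find in polynomial time a solution $(S,\sigma)$ with*
$$f(S)+\sum_j\varphi\big(d(j,\sigma(j))/\Gamma\big)\le\Gamma.$$

The proof begins as in [15,17,21]. We aggregate the clients at the facilities of a bi-criteria solution. What remains is a transportation problem in which a location can pay to reduce its demand.

This problem is no longer metric facility location. The cheapest way to fill a shortage may be a long chain in which each facility passes on one client and receives another. A facility can relay only about as many clients as it serves, so we face a location problem in a network with vertex capacities. Exceeding a capacity by a factor $\gamma$ stretches distances by a factor $O(\gamma)$. Since $\varphi$ is arbitrary, we need constant congestion at every vertex.

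We achieve this in three steps.

1. The increments of the Hungarian method replace the available clients by independent penalties.
2. We buy demand reductions in phases of increasing price. The dual of a flow problem identifies the demand that still needs attention, and this demand shrinks faster than the price grows, up to error terms.
3. One error term is paid for by the optimal solution. If the other is large, it gives a weighting of the reductions in which the optimal solution holds a constant fraction of the weight. We then take a local-ratio step and repeat.

### 1.2 Other Related Work

For lower-bounded $k$-means, Arutyunova and Schmidt [5] gave a bi-criteria algorithm that violates the lower bounds by a constant factor. Bera et al. [7] gave constant factor approximations for lower-bounded clustering in time $2^k\,\mathrm{poly}(n)$.

Several of our ingredients are known. Section 2 adapts the modified opening costs of [14,16] and the rounding of [11,12,20]. The instance in Section 3.1 follows Li [17], although we convert its solutions back differently. Lemma 6 uses the radius of Mettu and Plaxton [18], and Lemma 9 is a standard property of flows [13]. Section 3.4 uses the local-ratio method [6]. Treating some facilities exactly and the rest with slack is an idea from An, Singh and Svensson [4]. The thresholds for ordered norms come from [8,9,10].

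## 2 A Bi-criteria Approximation

Fix $\varphi$ and $(S^*,\sigma^*)$ as in Theorem 2. We may assume that $1\le B_i\le n$ for all $i$. Monotonicity gives, for $a,b>0$,
$$\varphi\Big(\frac{x+y}{a+b}\Big)\le\varphi\Big(\frac xa\Big)+\varphi\Big(\frac yb\Big).\tag{1}$$

Call a family of distances $(x_a)$ *affordable* if $\sum_a\varphi(x_a/\gamma)\le\gamma$ for an absolute constant $\gamma$. This property survives decreasing the entries, multiplying them by a constant, and repeating each a constant number of times. It also survives the union and, by (1), the entrywise sum of two families.

**Lemma 1.** *Suppose each point $v$ of a set $R$ is given a point $\nu(v)\ne v$ at distance $\ell_v$. Scan $R$ by nondecreasing $\ell_v$, and pair $v$ with $\nu(v)$ if neither is paired yet. Then for each $v\in R$, some pair has both members within distance $2\ell_v$ of $v$.*

*Proof.* Once $v$ has been scanned, $v$ or $\nu(v)$ belongs to a pair of length at most $\ell_v$. □

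Let $g_i$ be $f_i$ plus the sum of $\varphi(d(i,j))$ over the $B_i$ clients nearest to $i$. Then $g(S^*)\le1$.

**Lemma 2.** *We can find $V_0\subseteq F$ with $g(V_0)+\sum_j\varphi(d(j,V_0)/3)\le4$. We can also find $W\subseteq C$ with $|W|\le k$ such that $(d(j,W))_{j\in C}$ is affordable.*

*Proof.* Minimize $\sum_ig_iy_i+\sum_j\Delta_j$, where $\Delta_j=\sum_i\varphi(d(i,j))x_{ij}$, subject to
$$\sum_ix_{ij}=1,\qquad 0\le x_{ij}\le y_i,\qquad \sum_iy_i\le k.$$
The optimum is at most 2. Let $\rho_j$ be the least radius around $j$ that contains at least half of its assignment. Then $\varphi(\rho_j)\le2\Delta_j$.

Scan the clients by nondecreasing $\rho_j$. Attach $j$ to an earlier representative within distance $2\rho_j$ if there is one. Otherwise make $j$ a representative, attached to itself. The closed balls of radius $\rho_v$ around the representatives $v$ are disjoint, and each has $y$-mass at least $1/2$. Let $V_0$ contain a facility of least $g_i$ from each ball. Then $g(V_0)\le2\sum_i g_iy_i$ and $d(j,V_0)\le3\rho_j$, which proves the first claim.

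If there is only one representative, it forms $W$. Otherwise let $\nu(v)$ be the representative nearest to $v$ other than $v$, at distance $\ell_v>2\rho_v$. Let $\bar y_v$ be the $y$-mass at distance less than $\ell_v/2$ from $v$, capped at 1. Then $\bar y_v\ge1/2$ and $\sum_v\bar y_v\le k$.

Every $j$ attached to $v$ satisfies $(1-\bar y_v)\varphi(\ell_v/8)\le\Delta_j$. If $\ell_v\le8\rho_j$, this follows from $\varphi(\rho_j)\le2\Delta_j$. Otherwise, at least $1-\bar y_v$ of the assignment of $j$ travels at least $\ell_v/2-2\rho_j\ge\ell_v/4$.

Pair the representatives by Lemma 1. The vector $\bar y$ lies in the unit cube, has sum at least 1 on each pair, and has total at most $k$. These constraints are laminar, so they define an integral polytope. Hence we can find a set $W$ of at most $k$ representatives that meets every pair and satisfies
$$\sum_{v\notin W}\ \sum_{j\text{ attached to }v}\varphi(\ell_v/8)\le2.$$
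A client attached to $v$ is within $2\rho_j$ of $W$ if $v\in W$, and within $2\rho_j+2\ell_v$ otherwise. □

**Theorem 3.** *We can find $V\subseteq F$ and $\sigma^\circ:C\to V$ such that each $v\in V$ receives $n_v\ge2B_v/3$ clients and*
$$f(V)+\sum_j\varphi(d(j,\sigma^\circ(j))/5)\le8.$$

*Proof.* The *core* of $i$ is the set of its $\lceil2B_i/3\rceil$ nearest clients. Let $R_i$ be the largest distance from $i$ to its core. Then $B_i\varphi(R_i)\le3g_i$.

Scan $V_0$ by nondecreasing $R_i$, and select $i$ if its core is disjoint from the cores already selected. Give each selected facility its core, and assign every other client to its nearest facility in $V_0$. If an unselected $i$ receives fewer than $2B_i/3$ clients, delete it and send its clients to a selected facility within distance $2R_i$ of $i$.

By (1), such a client $j$ contributes at most $\varphi(d(j,V_0)/3)+\varphi(R_i)$. The second terms add up to at most $2g_i$ for each deleted $i$. A surviving $i$ pays for its opening and its core with $g_i$. The total is at most $2g(V_0)+\sum_j\varphi(d(j,V_0)/3)\le8$. □

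## 3 The Approximation Algorithm

### 3.1 Constructing a Transportation Instance

**Definition 2 (transportation with coupons).** *Each location $v$ of a finite metric space $V$ holds $n_v$ clients and $b_v\le2n_v$ slots. A coupon $u$ has a location, a price $\pi_u>0$ and a positive integer size $U_u$. The sizes at $v$ sum to at most $b_v$. For a set $X$ of coupons, $U_v(X)$ is its total size at $v$, and $U(X)$ is its total size. A solution is a set $X$ together with a matching of slots to clients that covers at least $b_v-U_v(X)$ slots at each $v$. Given a nondecreasing $\psi$ with $\psi(0)=0$, its $\gamma$-cost is $\pi(X)$ plus the sum of $\psi(d(s,j)/\gamma)$ over the matched pairs $(s,j)$.*

Put $K=1344$. Sections 3.2–3.4 prove the following.

**Theorem 4.** *If an instance of transportation with coupons has a solution of 1-cost at most 1, and $\psi$ is computable in polynomial time, then a solution of $(8K+1)$-cost $O(1)$ can be found in polynomial time.*

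To build our instance, move each client $j$ to $\sigma^\circ(j)$ and set $\psi(x)=\varphi(x/12)$. From now on, $\nu(v)$ is the nearest other location of $V$, and $\ell_v=d(v,\nu(v))$. Location $v$ has the following *options*.

- Use the facility $v$, at cost 0 and with requirement $B_v$.
- Use a facility $i$ with $d(v,i)<\ell_v/2$, at cost $f_i+n_v\psi(d(v,i))$ and with requirement $B_i$.
- Close, at cost $n_v\psi(\ell_v)$ and with requirement 0.

If $|V|=1$, we take $\ell_v=\infty$ and omit the last option.

Let $b_v(x)$ be the least requirement of an option of cost at most $x$. Location $v$ gets $b_v=b_v(0)\le3n_v/2$ slots. For each integer $a$ with $b_v(2^a)<b_v(2^{a-1})$, it gets a coupon of price $2^a$ and size $b_v(2^{a-1})-b_v(2^a)$.

An option of cost $x>0$ can be replaced by all coupons at $v$ of price at most $2^{\lceil\log_2x\rceil}$. They cost at most $4x$, and the number of slots they leave is at most the requirement of the option. Conversely, a set of coupons at $v$ with largest price $2^a$ leaves at least $b_v(2^a)$ slots, so it can be replaced by an option of cost at most $2^a$. The empty set corresponds to an option of cost 0.

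**Lemma 3.** *This instance has a solution of 1-cost at most 45.*

*Proof.* Let $t_j=d(\sigma^\circ(j),\sigma^*(j))$. By (1) and Theorem 3, $f(S^*)+\sum_j\psi(2t_j)\le9$.

At $v$, use the nearest facility of $S^*$ if its distance is less than $\ell_v/2$, and close otherwise. The facilities used are distinct. A client $j$ at $v$ has $t_j\ge d(v,S^*)$, so the options cost at most 9 and the corresponding coupons at most 36.

If $v$ uses $i$, fill its remaining slots with clients that $\sigma^*$ assigns to $i$. Such a client $j$, located at $w\ne v$, has $d(w,v)\le t_j+d(w,v)/2$. Hence $d(w,v)\le2t_j$, and the matching costs at most 9. □

**Lemma 4.** *From a solution of $(8K+1)$-cost $O(1)$ we can obtain an assignment of all clients that meets all lower bounds, has opening cost $O(1)$, and has affordable distances. It may use more than $k$ facilities.*

*Proof.* Replace the coupons by options, and undo the matches to closed locations. An open location $v$ uses a facility $i(v)$ with $d(v,i(v))\le\ell_v/2$. Hence
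$$d(w,i(v))\le\tfrac32d(w,v)\quad\text{for every location }w\ne v.\tag{2}$$

Call a closed location $w$ *drained* if at least $n_w/4$ of its clients are matched, and *full* otherwise. A full location $w$ has more than $B_w/2$ unmatched clients. For a drained $w$, let $D_w$ be its distance to the nearest open location.

The matching distances are affordable. So are the following families:

- $n_v$ copies of $d(v,i(v))$ for each open $v$;
- $n_v$ copies of $\ell_v$ for each closed $v$;
- $n_w$ copies of $D_w$ for each drained $w$.

The options pay for the first two. The third is affordable because at least $n_w/4$ matched clients of $w$ travel at least $D_w$. By Theorem 3, it suffices to measure each client's distance from its location. We assign the clients in four steps.

1. For each open $v$, open $i(v)$ and give it the clients matched to $v$. This meets its lower bound, and the distances are affordable by (2).
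2. Apply Lemma 1 to the full locations $v$ for which $\nu(v)$ is full. In each pair $\{v,\nu(v)\}$, open the member with the smaller lower bound. Give it its own unmatched clients, and meet its bound with unmatched clients of its partner. This is possible because both are full. At most $B_v/2\le n_v$ clients move, each by $\ell_v$.
3. For each drained $w$, consider the clients still unassigned at full locations $v$ with $\nu(v)=w$. If there are at least $B_w$ of them, open $w$ and assign them to it. Each moves by its own $\ell_v$.
4. Assign every remaining client to its nearest opened facility.

In step 4, a client at an open $v$ travels at most $d(v,i(v))$, and a client at a drained $w$ travels at most $3D_w/2$. A client at a full $v$ travels at most $2\ell_v$ if $\nu(v)$ is open or full. If $w=\nu(v)$ is drained, it travels at most $\ell_v+3D_w/2$, and there are fewer than $B_w\le3n_w/2$ such clients for each $w$. All these distances are affordable.

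The opened facilities are distinct. Their total cost is at most $f(V)$ plus the cost of the options. □

### 3.2 Replacing Clients by Penalties

We now prove Theorem 4. Let $O^*$ be the coupon set of a solution of 1-cost at most 1. The algorithm works in rounds, and each round starts with a set $I$ of *fixed* coupons. This section and the next describe one round.

Put $O=O^*\setminus I$ and $m_v=b_v-U_v(I)$. Let $J$ consist of $m_v$ slots at each $v$, and assume $J\ne\emptyset$. Matching slot $s$ to client $j$ costs $\psi(d(s,j))$.

We use two facts about the Hungarian method [19]. Augmenting a minimum-cost matching of size $h$ along a shortest augmenting path gives a minimum-cost matching of size $h+1$. The successive cost increments are nondecreasing.

Run the method on $J$, beginning with $\min(m_v,n_v)$ pairs of cost zero inside each location $v$. Let $M_h$ be the matching of size $h$, which covers the slots $s_1,\dots,s_h$. Define the *penalty* of $s_h$ as
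$$\tau_{s_h}=\mathrm{cost}(M_h)-\mathrm{cost}(M_{h-1}).$$
Slots that are never covered come last in this order and have infinite penalty. At least $m_v/2$ slots at $v$ have penalty zero.

**Lemma 5.** *(a) Every set $A$ of slots with finite penalties is covered by a matching of cost at most $\tau(A)$.*

*(b) For every matching $M^*$ there is a matching $M'$ that covers the same clients, such that both $\mathrm{cost}(M')$ and the total penalty of the slots of $M'$ are at most $\mathrm{cost}(M^*)$.*

*Proof.* (a) Let $s_h$ be the last slot of $A$. By induction, a matching $N$ of cost at most $\tau(A)-\tau_{s_h}$ covers exactly the slots $A\setminus\{s_h\}$. These slots are all covered by $M_h$, so the path $P$ of $N\triangle M_h$ that starts at $s_h$ ends at a client. The matching $M_h\triangle P$ has size $h-1$, which gives
$$\mathrm{cost}(M_h\cap P)-\mathrm{cost}(N\cap P)\le\tau_{s_h}.$$
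Thus $N\triangle P$ is the required matching.

(b) Let $C^*$ be the set of clients of $M^*$. Build minimum-cost matchings $N_0,N_1,\dots$ of sizes $0,1,\dots$ into $C^*$, with nested sets of slots. Among the possible choices of $N_a$, take one whose new slot $s$ is earliest in the order. Let $\delta=\mathrm{cost}(N_a)-\mathrm{cost}(N_{a-1})$. We claim that $\tau_s\le\delta$.

Suppose not, and let $h$ be the number of slots with penalty at most $\delta$. Then $M_h$ does not cover $s$. Let $P$ be the path of $N_a\triangle M_h$ that starts at $s$, and put $\eta=\mathrm{cost}(N_a\cap P)-\mathrm{cost}(M_h\cap P)$. The matching $N_a\triangle P$ uses only clients of $C^*$.

- If $P$ ends at a client, then $M_h\triangle P$ has size $h+1$ and $N_a\triangle P$ has size $a-1$. So $\tau_{s_{h+1}}\le\eta\le\delta$, contrary to the choice of $h$.
- If $P$ ends at a slot $s'$, then $\eta\ge0$ by the optimality of $M_h$. So $N_a\triangle P$ is no more expensive than $N_a$, and it covers the earlier slot $s'$ in place of $s$. This contradicts the choice of $N_a$.

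Summing the claim over $a$ proves (b) with $M'=N_{|C^*|}$. □

From now on, cap all penalties at $L=2000$. Give each edge $vw$ of the complete graph on $V$ the length $c(v,w)=\psi(d(v,w)/2)$.

A *flow* is a collection of weighted simple paths, where a path may be a single vertex. Each path serves a slot at its last vertex, and each slot is served with total weight at most 1. The *supply* used at $v$ is the weight of the paths that start at $v$. The flow has *congestion* $\gamma$ if, for every $v$, the paths containing $v$ have weight at most $\gamma m_v$.

**Lemma 6.** *There are disjoint sets $J_o\subseteq J$ for $o\in O$, with $|J_o|\le U_o$, and a path $P_s$ from the location of $o$ to each $s\in J_o$, such that the following holds. With unit weights, these* reference paths *have congestion 1. Let $r_o$ be the least $r$ with*
$$\sum_{s\in J_o}\big(\min(\tau_s,r)-c(P_s)\big)^+=\pi_o,\tag{3}$$
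*or $\infty$ if there is none. Put $a_s=\min\{\tau_s,\max(r_o,c(P_s))\}$ for $s\in J_o$, and $a_s=\tau_s$ for all other slots. Then $\sum_s a_s\le3$.*

*Proof.* Trim the matching of the assumed solution to a matching $M^*$ that covers exactly $m_v-U_v(O)$ slots of $J$ at each $v$. Distribute the uncovered slots at $v$ among the coupons $o\in O$ at $v$, giving $U_o$ of them to $o$. Take $M'$ from Lemma 5(b).

The two matchings cover the same clients. So each slot $s$ missed by $M'$ is joined by an alternating path, possibly trivial, to a slot missed by $M^*$, and these paths are disjoint. Put $s$ in $J_o$ if the other end was given to $o$. List the locations of the slots along the path, ending at $s$, and remove cycles to obtain $P_s$. Disjointness gives congestion 1.

For consecutive slots at $v$ and $w$, (1) shows that $c(v,w)$ is at most the cost of the two matching edges between them. Hence $\sum_s c(P_s)\le2\,\mathrm{cost}(M^*)$.

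The slots in no $J_o$ are those of $M'$, and their penalties sum to at most $\mathrm{cost}(M^*)$. For $s\in J_o$ we have $a_s\le c(P_s)+(\min(\tau_s,r_o)-c(P_s))^+$, and the last terms sum to at most $\pi_o$ over $J_o$. Therefore $\sum_sa_s\le\pi(O)+3\,\mathrm{cost}(M^*)\le3$. □

For a set $X$ of coupons disjoint from $I$, define the problem $Q(X)$ as follows. Choose a flow of congestion $K$ that uses supply at most $U_v(X)/4$ at each $v$. Minimize its weighted length plus $\sum_s\tau_sz_s$, where $z_s$ is the unserved fraction of $s$.

**Lemma 7.** *Suppose $Q(X)$ has a solution of value $q$ in which every slot of penalty $L$ is fully served. Then we can find a solution with coupon set $I\cup X$ and $(8K+1)$-cost at most $\pi(I\cup X)+q$.*

*Proof.* Delete the paths that serve slots of penalty zero. Apply Lemma 5(a) to $\{s:z_s\ge\xi\}$ and average over $\xi\in(0,1)$. This gives a fractional matching of cost at most $\sum_s\tau_sz_s$ that covers each $s$ to the extent $z_s$. It assigns client mass at least $m_v/2$ to each $v$. Call this mass *settled* at $v$.

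Split each path into $4K$ copies of equal weight, one for each residue modulo $4K$. The *stops* of a copy are its endpoints and the inner vertices whose position has that residue. For consecutive stops $v,w$, transfer settled mass equal to the weight of the copy from $v$ to $w$.

The mass taken from $v$ is at most $U_v(X)/4+Km_v/(4K)\le m_v/2$. So no mass needs to be transferred twice. An inner stop gains as much as it loses, and hence $v$ ends with mass at least $m_v-U_v(X)/4$.

A transfer from $v$ to $w$ spans at most $4K$ edges. For a transferred client $j$, (1) bounds $\psi(d(j,w)/(8K+1))$ by $\psi(d(j,v))$ plus the largest $c$-length of these edges. So the new fractional assignment costs at most $q$ under $\psi(\cdot/(8K+1))$. The requirements $m_v-U_v(X)$ are integers, so a minimum-cost integral matching that meets them costs no more. □

### 3.3 Buying Coupons in Phases

Split each vertex $v$ into an entry and an exit, joined by an arc of capacity $Km_v$. Then $Q(X)$ is a minimum-cost flow problem. By duality, its optimum is the maximum of
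$$D_X(\alpha,\beta)=\sum_{s\in J}\min(\tau_s,\beta_s)-\frac14\sum_{u\in X}U_u\alpha_u-K\sum_{v}m_v(\beta_v-\alpha_v)$$
subject to
$$0\le\alpha_v\le\beta_v,\qquad \alpha_w\le\beta_v+c(v,w)\quad(v\ne w).$$
Here $\alpha_v$ and $\beta_v$ are the potentials of the entry and the exit, and a slot or coupon takes the values of its location. The constraints $0\le\alpha_v\le\beta_v$ lose nothing, since one can take positive parts and then raise $\beta_v$ to $\alpha_v$. By complementary slackness, if $\beta_s<\tau_s$ in an optimal dual solution, then every optimal flow serves $s$ fully.

**Lemma 8.** *(a) If $X\subseteq X'$ and $p,p'$ maximize $D_X,D_{X'}$ respectively, then their coordinatewise minimum maximizes $D_{X'}$.*

*(b) Let $(\alpha,\beta)$ maximize $D_X$, and let $\lambda>0$. Put $\chi(x)=\min\{(x-\lambda)^+,7\lambda\}$ and $\theta_v=\chi(\beta_v)-\chi(\alpha_v)$. Then*
$$\frac14\sum_{u\in X}U_u\chi(\alpha_u)+K\sum_vm_v\theta_v\le7\lambda\,\big|\{s:\min(\tau_s,\beta_s)>\lambda\}\big|.$$

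*Proof.* (a) The feasible region is closed under coordinatewise minimum and maximum. The function $D_X$ is a sum of functions of single coordinates, and $D_{X'}-D_X$ is nonincreasing. Therefore
$$D_{X'}(p\wedge p')+D_X(p\vee p')\ge D_{X'}(p')+D_X(p).$$
The claim follows because $D_X(p\vee p')\le D_X(p)$.

(b) Apply $x\mapsto x-\chi(x)$ to every coordinate. This map is nondecreasing, 1-Lipschitz and fixes 0, so feasibility is preserved. The last two terms of $D_X$ increase by the left-hand side. The term of a slot $s$ decreases by at most $7\lambda$, and is unchanged unless $\min(\tau_s,\beta_s)>\lambda$. Optimality gives the inequality. □

Let $\lambda_t=8^t/|J|$, and let $t^*$ be the first index with $\lambda_{t^*}\ge L$. Start with $X_0=\emptyset$ and a maximizer $(\alpha^0,\beta^0)$ of $D_\emptyset$. Define
$$Z_t=\{s:\beta^t_s>\lambda_t\},\qquad A_t=\{s\in Z_t:\tau_s>\lambda_t\},\qquad N_t=|A_t|.$$

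In phase $t$, a path $P$ that serves $s\in Z_t$ has *profit* $\min(\tau_s,\lambda_t)-c(P)$ per unit of weight. For $q\in\mathbb R_{\ge0}^V$, let $G_t(q)$ be the largest profit of a flow of congestion 1 that serves only $Z_t$ and uses supply at most $q$. For a set $Y$ of coupons, write $q(Y)=(U_v(Y)/K)_{v\in V}$.

**Phase $t$**, for $t=0,\dots,t^*-1$:

1. Set $Y_t=\emptyset$. While some coupon $u\notin I\cup X_t\cup Y_t$ satisfies
$$G_t(q(Y_t\cup\{u\}))-G_t(q(Y_t))\ge\pi_u/K,$$
add it to $Y_t$.
2. Set $X_{t+1}=X_t\cup Y_t$. Using Lemma 8(a), find a maximizer $(\alpha^{t+1},\beta^{t+1})\le(\alpha^t,\beta^t)$ of $D_{X_{t+1}}$.

The sets $Z_t$ shrink as $t$ grows. The coupons in $E_t=\{u\in X_{t+1}:\alpha^{t+1}_u\ge2\lambda_t\}$ are called *overloaded* in phase $t$.

**Lemma 9.** *If each vector $\delta_a\ge0$ is supported on one vertex, then*
$$G_t\Big(q+\sum_a\delta_a\Big)-G_t(q)\le\sum_a\big(G_t(q+\delta_a)-G_t(q)\big).$$

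*Proof.* View flows as circulations through a root, with a supply arc from the root to each entry and a return arc for each slot. Let $x$ and $x'$ be optimal for $q$ and $q+\sum_a\delta_a$. Decompose $x'-x$ into simple cycles whose directions agree with $x'-x$. Each cycle increases at most one supply arc.

Splitting cycles if necessary, form one group for each $a$ that increases the supply by at most $\delta_a$. Do this so that the remaining cycles need only the supply that $x$ leaves unused in $q$. Adding any one group to $x$ respects all other capacities. So the remaining cycles have no positive total profit, and group $a$ has profit at most $G_t(q+\delta_a)-G_t(q)$. □

The next lemma is the main step of the analysis.

**Lemma 10.** *Let $W_t=|\{s:a_s>\lambda_t/2\}|$. In every phase,*
$$\pi(Y_t)\le K\sum_{s\in Z_t\setminus Z_{t+1}}\min(\tau_s,\lambda_t)+35\lambda_tN_t,\tag{4}$$
$$N_{t+1}\le W_t+U(O\cap E_t)+84N_t/K,\tag{5}$$
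*and $U(E_t)\le28N_t$.*

*Proof.* Write $\lambda=\lambda_t$, $N=N_t$ and $(\alpha,\beta)=(\alpha^{t+1},\beta^{t+1})$. Take $\chi$ and $\theta$ from Lemma 8(b). Since $\beta\le\beta^t$, that lemma gives
$$U(E_t)\le28N,\qquad\sum_vm_v\theta_v\le7\lambda N/K.$$

Call a path $P$ *steep* if $\sum_{v\in P}\theta_v>\lambda$. In any flow of congestion 1, the steep paths have weight at most $7N/K$. Call $P$ *flat* if it is not steep and $c(P)\le\lambda$. The dual constraints hold in both directions along each edge, and $\chi$ is nondecreasing and 1-Lipschitz. Hence
$$\chi(\alpha_w)\le\chi(\beta_w)\le\chi(\alpha_v)+2\lambda\quad\text{for all }v,w\text{ on a flat path}.\tag{6}$$

*Proof of (4).* Let $\mathcal F$ attain $G_t(q(Y_t))$ and use no path of negative profit. Its paths have length at most $\lambda$. Call a path of $\mathcal F$ *ordinary* if it is flat and starts at a vertex $v$ with $\chi(\alpha_v)<\lambda$. Every other path is steep or draws its supply from overloaded coupons. So the other paths have total weight at most $7N/K+U(E_t)/K\le35N/K$.

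By (6), every vertex $w$ of an ordinary path has $\chi(\beta_w)<3\lambda$. So the slot that it serves has $\beta_s<4\lambda$ and lies in $Z_t\setminus Z_{t+1}$. Step 1 ensures $\pi(Y_t)\le K\,G_t(q(Y_t))$, and (4) follows.

*Proof of (5).* Define
$$O'=\{o\in O\setminus X_{t+1}:r_o\le\lambda/2,\ \chi(\alpha_o)\ge5\lambda\}.$$
Consider $s\in A_{t+1}$ with $a_s\le\lambda/2$. Since $\tau_s>8\lambda$, the slot belongs to some $J_o$, and both $r_o$ and $c(P_s)$ are at most $\lambda/2$.

At most $7N/K$ such slots have a steep reference path. For the others, $\chi(\beta_s)=7\lambda$ and (6) give $\chi(\alpha_o)\ge5\lambda$, so $o\in E_t$ or $o\in O'$. At most $U(O\cap E_t)$ slots fall in the first case. Let $N'$ be the number in the second case. It remains to show that $N'\le77N/K$.

By (6), the flat reference paths of $O'$ lie inside $H=\{v:\chi(\alpha_v)\ge3\lambda\}$. In particular, their slots belong to $Z_t$. The ordinary paths of $\mathcal F$ avoid $H$. So the ordinary paths and the profitable flat reference paths of $O'$ together form a flow of congestion 1. It uses supply at most $q(Y_t)+Kq(O')$.

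We compare its profit with that of $\mathcal F$. Dropping the paths that are not ordinary loses at most $35\lambda N/K$. To bound the gain, sum (3) over $o\in O'$, which gives $\pi(O')$.

- A reference path longer than $\lambda$ contributes nothing to this sum, and a steep one contributes at most $\lambda/2$. So the flat paths contribute at least $\pi(O')-7\lambda N/(2K)$.
- Replacing $r_o$ by $\lambda$ turns the contribution of a flat path into the positive part of its profit. This decreases no contribution. For each of the $N'$ slots it adds $\lambda-\max(r_o,c(P_s))\ge\lambda/2$.

Consequently
$$G_t\big(q(Y_t)+Kq(O')\big)-G_t(q(Y_t))\ge\pi(O')+\frac\lambda2\Big(N'-\frac{77N}{K}\Big).$$
Now split $Kq(O')$ into $K$ copies of $q(\{o\})$ for each $o\in O'$. Step 1 ended without adding $o$, so each copy alone gains less than $\pi_o/K$. By Lemma 9, the left-hand side is at most $\pi(O')$. Hence $N'\le77N/K$. □

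The round outputs $X=X_{t^*}$, the number $\Psi=\sum_t\lambda_tN_t$, and the weights
$$\kappa_u=U_u\sum_{t:\,u\in E_t}\lambda_t.$$
These weights vanish on $I$.

**Lemma 11.** *If $\Psi\le224$, we can find a solution of $(8K+1)$-cost $\pi(I)+O(1)$. If $\Psi>224$, then $\kappa\ne0$ and $\kappa(O)\ge\frac1{896}\sum_u\kappa_u$.*

*Proof.* Suppose $\Psi\le224$. Put $e_s=\lambda_0+8\sum_{t:\,s\in A_t}\lambda_t$, so that $\sum_se_s=1+8\Psi\le1793$.

Let $x$ be either $\min(\tau_s,\beta_s^{t^*})$, or $\min(\tau_s,\lambda_t)$ for some $t$ with $s\in Z_t$. We claim that $x\le e_s$. This is clear if $x\le\lambda_0$. Otherwise take the largest $h$ with $\lambda_h<x$. Since the potentials only decrease, $s\in A_h$, and $x\le8\lambda_h$.

Each slot leaves the sets $Z_t$ at most once. Summing (4) therefore gives $\pi(X)\le1793K+35\Psi$. The optimum of $Q(X)$ is at most $\sum_s\min(\tau_s,\beta^{t^*}_s)\le1793<L$. In particular, a slot of penalty $L$ has $\beta^{t^*}_s<\tau_s$ and is fully served in an optimal flow. Lemma 7 gives the first claim.

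For the second claim, multiply (5) by $\lambda_{t+1}=8\lambda_t$ and sum over $t$. We have $\lambda_0N_0\le1$ and $8\cdot84/K=1/2$. Lemma 6 gives $\sum_t\lambda_tW_t\le\frac{16}7\sum_sa_s\le\frac{48}7$. Hence
$$\Psi\le56+8\kappa(O)+\Psi/2.$$
If $\Psi>224$, this yields $\kappa(O)\ge\Psi/32$. Finally, $\sum_u\kappa_u\le28\Psi$ by Lemma 10. □

### 3.4 Fixing Overloaded Coupons

*Proof of Theorem 4.* Start with $I=\emptyset$, and give each coupon $u$ a balance equal to $\pi_u$. If no slots remain, return $I$ with the empty matching. Otherwise run a round, using the original prices. If $\Psi\le224$, return the solution of Lemma 11.

If $\Psi>224$, lower each balance by $\mu\kappa_u$, where $\mu$ is the largest number that keeps all balances nonnegative. Add the coupons with zero balance to $I$, and repeat. Every such round enlarges $I$, so the number of rounds is at most one more than the number of coupons.

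A coupon in $I$ has lost its entire balance, so $\pi(I)$ is at most the total amount removed. By Lemma 11, at least a $1/896$ fraction of that amount was removed from $O^*$. Thus $\pi(I)\le896\,\pi(O^*)\le896$, and the returned solution has $(8K+1)$-cost $O(1)$.

There are at most $2n$ slots. Each round has $O(\log n)$ phases and solves polynomially many matching and flow problems. □

### 3.5 Combining the Steps

*Proof of Theorem 2.* Build the instance of Section 3.1, and divide its prices and $\psi$ by 45. Lemma 3, Theorem 4 and Lemma 4 give an assignment that meets the lower bounds, with opening cost $O(1)$ and affordable distances.

We enforce the bound $k$ by merging clusters, as in [5]. Take $W$ from Lemma 2, and group the opened facilities by their nearest point of $W$. In the group of $w$, keep only the facility nearest to $w$ and give it all clients of the group. At most $k$ facilities remain, and their lower bounds still hold. A client $j$ previously served by $i$ in this group now travels at most
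$$d(j,i)+2d(i,w)\le3d(j,i)+2d(j,W).$$
These distances are affordable. □

*Proof of Theorem 1.* We apply Theorem 2 to polynomially many guesses, discard the runs that fail, and return the cheapest solution found. Let $x^*$ be the sorted distance vector of an optimal solution.

Suppose $\mathrm{OPT}>0$. It is within a factor $n+|F|$ of some distance or opening cost, so we can guess $T\in[\mathrm{OPT},2\,\mathrm{OPT}]$. If $\mathrm{OPT}=0$, we take $T>0$ so small that the bounds below are less than every positive distance and opening cost.

*Orlicz norms.* Use opening costs $f_i/(2T)$ and $\varphi(x)=\Phi(x/T)/2$. Theorem 2 gives $f(S)\le2\Gamma T$ and $\sum_j\Phi(d(j,\sigma(j))/(\Gamma T))\le2\Gamma$. By convexity, $\|d_\sigma\|\le2\Gamma^2T$.

*Thresholds.* For the other norms we also guess a vector $\hat x$. For $h\le n$, let $h'$ be the largest power of two with $h'\le h$. Let $\hat x_h$ be $x^*_{h'}$ rounded up to the set $\{T2^{-a}:0\le a\le\lceil\log_2n\rceil\}$. The vector $\hat x$ is determined by a monotone sequence of $O(\log n)$ terms taking $O(\log n)$ values, so it has polynomially many possibilities.

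We have $x^*_h\le\hat x_h\le2x^*_{\lceil h/2\rceil}+T/n$. Hence $\|\hat x\|\le4\|x^*\|+T\le5T$. Moreover, for all $h$ and all $x\ge0$,
$$\mathrm{Top}_h(x)\le\mathrm{Top}_h(\hat x)+\sum_j(x_j-\hat x_h)^+,\qquad\sum_j(x^*_j-\hat x_h)^+\le\mathrm{Top}_h(x^*).\tag{7}$$

*Ordered norms.* With $w_{n+1}=0$, the norm equals $\sum_h(w_h-w_{h+1})\mathrm{Top}_h$. Use opening costs $f_i/T$ and
$$\varphi(x)=\frac1T\sum_h(w_h-w_{h+1})(x-\hat x_h)^+.$$
The second inequality of (7) verifies the hypothesis of Theorem 2. The output has $f(S)\le\Gamma T$, and the first inequality gives $\|d_\sigma/\Gamma\|\le5T+\Gamma T$.

*Arbitrary monotone symmetric norms.* Let $\mathcal H$ be the set of powers of two in $[1,n]$. Use opening costs $f_i/(2T)$ and
$$\varphi(x)=\frac1{2|\mathcal H|}\sum_{h\in\mathcal H}\frac{(x-\hat x_h)^+}{\mathrm{Top}_h(\hat x)}.$$
By (7), Theorem 2 applies. It yields $f(S)\le2\Gamma T$ and
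$$\mathrm{Top}_h(d_\sigma/\Gamma)\le(1+2\Gamma|\mathcal H|)\,\mathrm{Top}_h(\hat x)\qquad(h\in\mathcal H).$$
The same bound holds for every $h$ with an extra factor 2. Monotone symmetric norms respect domination of all the sums $\mathrm{Top}_h$ (see [10]). Therefore $\|d_\sigma\|=O(\log n)\,\|\hat x\|=O(T\log n)$. □
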